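\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A short proof of the Gao--Liu--Yang upper tail comparison for Gaussian random series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{a_n\}$ and $\{b_n\}$ be positive, non-increasing, summable weights, and let $\{\xi_n\}$ be independent copies of a non-degenerate Gaussian variable. Gao, Liu and Yang showed, under two convergence conditions on the weights, that $\sum a_n|\xi_n|$ and $\sum b_n|\xi_n|$ have equivalent upper tails after a shift and a scaling. We give a short self-contained proof. It needs only that $\sum\log(a_n/b_n)$ converge once both sequences are normalized in $l^2$, a strictly weaker assumption, and it shows that the densities are equivalent too. We also give a direct proof of their logarithmic level result for summable weights and Weibull-type tails of index at least one.
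\end{abstract}

\noindent\textit{Keywords and phrases}: upper tail, random series, comparison theorem

\noindent\textit{AMS subject classifications}: 60F10; 60G50

\section{Introduction}

Let $\{\xi_n\}$ be independent and identically distributed (i.i.d.) random variables and let $\{a_n\}$ be positive weights. Series such as $\sum a_n|\xi_n|$ arise as norms of random vectors, and in many examples the weights are known only approximately. One would then like to replace them by simpler weights $\{b_n\}$ without changing the asymptotics of
\[
\PP\left\{\sum_{n=1}^\infty a_n|\xi_n|\ge r\right\}\qquad\text{as }r\to\infty.
\]
The corresponding question for $r\to0$ goes back to Li \cite{Li}. Gao, Hannig and Torcaso \cite{GHT} answered it, under mild assumptions on the distribution, for non-increasing summable weights such that $\prod a_n/b_n$ converges. Upper tails were compared by Gao, Liu and Yang \cite{GLY}, and the aim of this note is to simplify the proof of their main theorem.

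We write $\|a\|_q$ for the $l^q$ norm of $a=\{a_n\}$, $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\log^+x=\max(\log x,0)$. As usual, an infinite product converges if, after finitely many factors are removed, its partial products have a finite non-zero limit.

Two comparisons are made in \cite{GLY}. The main one is exact. For $N(\alpha,\beta^2)$ variables and non-increasing summable weights satisfying (\ref{cond-sum}) below,
\begin{equation}\label{exact}
\frac{\PP\left\{\sum_{n} a_n|\xi_n|\ge r\|a\|_2\beta+|\alpha|\sum_{n} a_n\right\}}
{\PP\left\{\sum_{n} b_n|\xi_n|\ge r\|b\|_2\beta+|\alpha|\sum_{n} b_n\right\}}\longrightarrow1
\qquad\text{as }r\to\infty.
\end{equation}
The proof in \cite{GLY}, the only earlier one known to us, quotes a theorem of Lifshits \cite{Lifshits} that expresses each tail through an infinite product. It then compares the products by second order Taylor expansions, two auxiliary inequalities, a summation lemma from \cite{GHT} and a convergence theorem for products from \cite{Wermuth}.

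Our proof uses none of these. It rests on two observations.
\begin{itemize}
\item It is enough to compare densities. The asymptotics of the density come from conditioning on all terms but one and making a single change of measure.
\item The logarithm of the ratio of the two products is the integral of a bounded function, which tends to a constant, against a fixed kernel of integral zero. Dominated convergence finishes the proof.
\end{itemize}
The second step is an identity, so there are no quadratic remainders to sum. As a result (\ref{cond-sum}) can be relaxed to the condition of \cite{GHT}, imposed on the normalized weights; see Theorem \ref{main}.

The tools are classical. Lemma \ref{density} is the density counterpart of Lifshits's formula, and the product in it is his. The change of measure is that of Esscher and Cram\'er. Asymptotic normality of the tilted laws was used for convolutions of thin-tailed densities by Balkema, Kl\"uppelberg and Resnick \cite{BKR}; for tails of infinite weighted sums see Rootz\'en \cite{Rootzen} and Kl\"uppelberg and Lindner \cite{KL}. The sum $\sum\log^+(xa_n)$ in Lemma \ref{counting} is the integrated counting function familiar from Jensen's formula. Comparing such sums through partial products, and building other functions from $\log^+$, are standard devices of majorization theory \cite{MO}.

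The second comparison in \cite{GLY} is logarithmic. If $\log\PP\{|\xi_1|\ge u\}\sim-cu^p$ with $c>0$ and $p\ge1$, if $1/p+1/q=1$, and if the weights are summable, then
\begin{equation}\label{rough}
\frac{\log\PP\left\{\sum_{n} a_n|\xi_n|\ge r\|a\|_q\right\}}
{\log\PP\left\{\sum_{n} b_n|\xi_n|\ge r\|b\|_q\right\}}\longrightarrow1
\qquad\text{as }r\to\infty.
\end{equation}
It is derived there from a large deviation principle of Arcones \cite{Arcones}. In Section \ref{sec-log} we obtain it from the inequalities of H\"older, Jensen and Markov. We also explain why summability, which is not assumed for this result in \cite{GLY}, is needed.

\section{Exact comparison for Gaussian series}

\subsection{The main results}

For i.i.d.\ $N(\alpha,\beta^2)$ variables $\xi_n$ and positive summable weights $a_n$, put
\[
X_n=\frac{|\xi_n|-|\alpha|}{\beta},\qquad S_a=\frac1{\|a\|_2}\sum_{n=1}^\infty a_nX_n.
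\]
The series converges absolutely, almost surely and in $L^1$. In this notation (\ref{exact}) reads $\PP\{S_a\ge r\}\sim\PP\{S_b\ge r\}$.

\begin{theorem}\label{main}
Let $\{\xi_n\}$ be i.i.d.\ $N(\alpha,\beta^2)$ with $\beta>0$, and let $\{a_n\}$, $\{b_n\}$ be positive, non-increasing and summable. Suppose that
\begin{equation}\label{cond}
\sum_{n=1}^\infty\log\rho_n\ \text{ converges,}\qquad\text{where }\ \rho_n=\frac{a_n/\|a\|_2}{b_n/\|b\|_2}.
\end{equation}
Then $S_a$ and $S_b$ have continuous densities satisfying $p_a(r)\sim p_b(r)$ as $r\to\infty$, and (\ref{exact}) holds.
\end{theorem}

Theorems 2.1 and 2.2 of \cite{GLY} are the two cases of the following corollary. The first is stated there for $N(0,1)$ only.

\begin{cor}\label{original}
Theorem \ref{main} remains true if (\ref{cond}) is replaced by either of the conditions
\begin{gather}
\prod_{n=1}^\infty(2-\rho_n)\ \text{ and }\ \prod_{n=1}^\infty(2-\rho_n^{-1})\ \text{ converge;}\label{cond-prod}\\
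\sum_{n=1}^\infty(1-\rho_n)\ \text{ and }\ \sum_{n=1}^\infty(1-\rho_n)^2\ \text{ converge.}\label{cond-sum}
\end{gather}
\end{cor}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{original}}\label{sec-proofs}

Multiplying $a$ or $b$ by a positive constant does not change $S_a$, $S_b$ or $\rho_n$, so we assume $\|a\|_2=\|b\|_2=1$. With $\mu=|\alpha|/\beta$, the variable $X_n$ has density $\phi(x)+\phi(x+2\mu)$ on $x>-\mu$. We write this as $\phi(x)w(x)$, where
\[
w(x)=\bigl(1+e^{-2\mu(x+\mu)}\bigr)\mathbf 1_{\{x>-\mu\}}.
\]
For $t\ge0$ define a probability density $f_t$ by
\[
f_t(y)=\frac{\phi(y)w(t+y)}{h(t)},\qquad h(t)=\int_{\mathbb R}\phi(y)w(t+y)\,dy.
\]
Thus $h(0)=1$, $f_0$ is the density of $X_n$, and
\begin{equation}\label{tilt}
e^{ty}f_0(t+y)=e^{-t^2/2}h(t)f_t(y).
\end{equation}
We have $0\le w\le2$ and $h\ge1/2$, and $w$ and $h$ have the same positive limit at $+\infty$. Hence
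\begin{equation}\label{ft}
f_t\le4\phi,\qquad f_t\to\phi\ \text{ uniformly on $\mathbb R$ as }t\to\infty.
\end{equation}
Explicitly,
\[
h(t)=\Phi(t+\mu)+e^{-2\mu t}\Phi(t-\mu),\qquad
h'(t)=2\phi(t+\mu)-2\mu e^{-2\mu t}\Phi(t-\mu),
\]
so $h'$ and $h''$ decay at least exponentially, also when $\mu=0$. In particular $|\log h(t)|\le Ct$, and the product
\[
H_a(r)=\prod_{n=1}^\infty h(ra_n)
\]
is finite and positive. Moreover $th'(t)/h(t)$ vanishes at $0$ and at $\infty$, and its derivative $k(t)=\bigl(th'(t)/h(t)\bigr)'$ satisfies
\begin{equation}\label{kernel}
k\ \text{ is bounded and integrable on }[0,\infty),\qquad\int_0^\infty k(t)\,dt=0.
\end{equation}

The first lemma contains all the probability in the proof.

\begin{lemma}\label{density}
$S_a$ has a continuous density $p_a$, and $p_a(r)\sim\phi(r)H_a(r)$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Conditioning on $T=\sum_{n\ge2}a_nX_n$ gives the density
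\[
p_a(r)=a_1^{-1}\,\EE f_0\bigl((r-T)/a_1\bigr).
\]
It is continuous because $f_0$ is bounded with one discontinuity and $T$ has no atoms. For $r>0$ put $Y_n=X_n-ra_n$ and $V=\sum_{n\ge2}a_nY_n$. Since $\|a\|_2=1$, we have $(r-T)/a_1=ra_1-V/a_1$. By (\ref{tilt}), independence, and monotone convergence applied to the non-negative series $\sum a_n(X_n+\mu)$,
\[
\EE e^{rV}=\prod_{n\ge2}e^{-r^2a_n^2/2}h(ra_n).
\]
Define $d\PP_r=e^{rV}d\PP/\EE e^{rV}$. Using (\ref{tilt}) with $t=ra_1$ and $y=-V/a_1$, we obtain
\begin{equation}\label{identity}
p_a(r)=e^{-r^2/2}H_a(r)\cdot a_1^{-1}\,\EE_r f_{ra_1}(-V/a_1).
\end{equation}

Since $e^{rV}$ factorizes, the $Y_n$, $n\ge2$, remain independent under $\PP_r$, and by (\ref{tilt}) their densities are $f_{ra_n}$. By (\ref{ft}), for each fixed $N$ the law of $\sum_{n=2}^Na_nY_n$ under $\PP_r$ tends to $N(0,\sum_{n=2}^Na_n^2)$, while
\[
\EE_r\Bigl|\sum_{n>N}a_nY_n\Bigr|\le4\sum_{n>N}a_n\qquad\text{for all }r.
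\]
So the law of $V$ under $\PP_r$ tends to that of a variable $W\sim N(0,1-a_1^2)$. As $f_{ra_1}\to\phi$ uniformly,
\[
a_1^{-1}\,\EE_r f_{ra_1}(-V/a_1)\longrightarrow a_1^{-1}\,\EE\phi(-W/a_1).
\]
The limit is the density at $0$ of $N(0,a_1^2)*N(0,1-a_1^2)$, namely $\phi(0)$. Substituting in (\ref{identity}) proves the lemma.
\end{proof}

The second lemma is the only place where monotonicity and (\ref{cond}) enter.

\begin{lemma}\label{counting}
Under the assumptions of Theorem \ref{main}, the function
\[
D(x)=\sum_{n=1}^\infty\log^+(xa_n)-\sum_{n=1}^\infty\log^+(xb_n),\qquad x>0,
\]
is bounded and tends to $L=\sum_{n=1}^\infty\log(a_n/b_n)$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Let $L_m=\sum_{n\le m}\log(a_n/b_n)$, with $L_0=0$, and let $i=\#\{n:xa_n>1\}$ and $j=\#\{n:xb_n>1\}$. By monotonicity the first sum in $D(x)$ equals $\sum_{n\le i}\log(xa_n)$. The second is at least $\sum_{n\le i}\log(xb_n)$. Thus $D(x)\le L_i$, and symmetrically $D(x)\ge L_j$. It remains to note that $L_m\to L$ and that $i,j\to\infty$ as $x\to\infty$.
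\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An integration by parts gives, for $x>0$,
\[
\int_0^\infty k(t)\log^+(x/t)\,dt=\int_0^x\frac{h'(t)}{h(t)}\,dt=\log h(x).
\]
Sum this over $x=ra_n$ and over $x=rb_n$, and subtract. Fubini's theorem applies because $k$ is bounded, $\int_0^\infty\log^+(x/t)\,dt=x$, and the weights are summable. The result is
\[
\log\frac{H_a(r)}{H_b(r)}=\int_0^\infty k(t)D(r/t)\,dt.
\]
By Lemma \ref{counting}, (\ref{kernel}) and dominated convergence, the right side tends to $L\int_0^\infty k(t)\,dt=0$ as $r\to\infty$. Lemma \ref{density} now gives $p_a(r)\sim p_b(r)$, and integrating the densities over $[r,\infty)$ gives (\ref{exact}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{original}]
Each condition forces $\rho_n\to1$. Under (\ref{cond-prod}), we have for large $n$
\[
\log(2-\rho_n^{-1})\le\log\rho_n\le-\log(2-\rho_n),
\]
both inequalities being equivalent to $(1-\rho_n)^2\ge0$. The two outer series converge, so Cauchy's criterion gives (\ref{cond}). Under (\ref{cond-sum}), condition (\ref{cond}) follows from $\log\rho_n=(\rho_n-1)+O((\rho_n-1)^2)$.
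\end{proof}

\subsection{An extension}

It is conjectured in \cite{GLY} that exact comparisons hold beyond the Gaussian case. We do not treat the conjecture in general, nor the variant for powers $|\xi_n|^p$ stated there without proof. The argument above does, however, cover the following class of distributions.

\begin{prop}
Let $\{\xi_n\}$ be i.i.d. Suppose that, for some $\alpha\in\mathbb R$ and $\beta>0$, the variable $(|\xi_1|-|\alpha|)/\beta$ has density $\phi w$, where $w$ is bounded and $w(x)=\kappa+O(x^{-3})$ as $x\to+\infty$, with $\kappa>0$. If $\{a_n\}$ and $\{b_n\}$ satisfy the assumptions of Theorem \ref{main}, then (\ref{exact}) holds.
\end{prop}

\begin{proof}
Define $h$, $f_t$ and $k$ from $w$ as before. The function $h$ is smooth, positive and tends to $\kappa$, so (\ref{ft}) holds with $\sup w/\inf_{t\ge0}h(t)$ in place of $4$. For $j=1,2$, splitting the integral at $y=-t/2$ shows that
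\[
h^{(j)}(t)=(-1)^j\int_{\mathbb R}\phi^{(j)}(y)\bigl(w(t+y)-\kappa\bigr)\,dy=O(t^{-3})\qquad\text{as }t\to\infty.
\]
Hence $|\log h(t)|\le Ct$, and both $th'(t)/h(t)$ and $k(t)$ are $O(t^{-2})$, which gives (\ref{kernel}). The proof of Theorem \ref{main} now applies, apart from the continuity of $p_a$ and $p_b$, which is not needed for (\ref{exact}).
\end{proof}

\section{Comparison at the logarithmic level}\label{sec-log}

This section is independent of the previous one. Applying the next theorem to $\{a_n\}$ and to $\{b_n\}$ gives (\ref{rough}).

\begin{theorem}\label{log}
Let $\{\xi_n\}$ be i.i.d.\ with $u^{-p}\log\PP\{|\xi_1|\ge u\}\to-c$ as $u\to\infty$, where $1\le p<\infty$ and $0<c<\infty$. Let $\{a_n\}$ be positive and summable, and let $1/p+1/q=1$. Then
\[
\log\PP\left\{\sum_{n=1}^\infty a_n|\xi_n|\ge r\right\}\sim-c\,\|a\|_q^{-p}\,r^p\qquad\text{as }r\to\infty.
\]
\end{theorem}

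\begin{remark}
Theorem 3.1 of \cite{GLY} assumes only $\sum a_n^{2\wedge q}<\infty$. But if $\sum a_n=\infty$, as for $a_n=1/n$, then
\[
\sum_n\EE\min(a_n|\xi_n|,1)\ge\PP\{|\xi_1|\ge1\}\sum_n\min(a_n,1)=\infty.
\]
By the three series theorem and the zero--one law, $\sum a_n|\xi_n|$ is then almost surely infinite, and the conclusion fails. So Theorem \ref{log} covers every case in which that statement is true.
\end{remark}

\begin{proof}[Proof of Theorem \ref{log}]
Write $S=\sum a_n|\xi_n|$ and fix $N$.

For the lower bound let $B_N=\|(a_1,\dots,a_N)\|_q$. By the equality case of H\"older's inequality there are $x_1,\dots,x_N\ge0$ with $\sum_{n\le N}a_nx_n=1$ and $\sum_{n\le N}x_n^p=B_N^{-p}$. Then
\[
\PP\{S\ge r\}\ge\prod_{n\le N}\PP\{|\xi_n|\ge rx_n\}=\exp\bigl\{-(c+o(1))B_N^{-p}r^p\bigr\}.
\]

For the upper bound fix $0<c'<c$, so that $K=\EE e^{c'|\xi_1|^p}<\infty$. We treat the remainder of the series as one more term. Put $\varepsilon=\sum_{n>N}a_n$ and $\zeta=\varepsilon^{-1}\sum_{n>N}a_n|\xi_n|$. Since $e^{c'x^p}$ is convex on $[0,\infty)$, Jensen's inequality gives $\EE e^{c'\zeta^p}\le K$. With $A_N=\|(a_1,\dots,a_N,\varepsilon)\|_q$, the inequalities of H\"older and Markov and independence yield
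\[
\PP\{S\ge r\}\le\PP\Bigl\{\sum_{n\le N}|\xi_n|^p+\zeta^p\ge A_N^{-p}r^p\Bigr\}
\le K^{N+1}\exp\bigl\{-c'A_N^{-p}r^p\bigr\}.
\]
In both bounds take logarithms, divide by $r^p$ and let $r\to\infty$. Then let $c'\to c$ and $N\to\infty$, noting that $A_N$ and $B_N$ both tend to $\|a\|_q$.
\end{proof}

\section*{Appendix}

We check that (\ref{cond}) is strictly weaker than (\ref{cond-prod}) and (\ref{cond-sum}). For $n\ge2$ take
\[
b_n=8^{-n},\qquad a_n=8^{-n}\exp\bigl\{(-1)^n/\sqrt n\bigr\},
\]
and choose $a_1,b_1>0$ so that $\|a\|_2=\|b\|_2=1$. Both sequences are summable. They are decreasing because $e^2<8$ and $a_1,b_1>1/2$. The series $\sum\log\rho_n$ converges by the alternating series test. On the other hand $(1-\rho_n)^2\sim1/n$, so (\ref{cond-sum}) fails. So does (\ref{cond-prod}), since
\[
(2-\rho_n)(2-\rho_n^{-1})=1-2(1-\rho_n)^2/\rho_n.
\]

\end{document}
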